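# The Least Entropy Production of a Langevin Subsystem Compatible with Separately Measured Steady Currents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several experiments record the same subsystem, each with a different partner, and each measures the marginal density and current of its pair. How much dissipation do they certify together? We answer this for smooth overdamped Langevin steady states with square-integrable drift and constant block-diagonal diffusion. The infimum of the subsystem's entropy production rate over compatible steady states is its self contribution plus four times a midpoint union-information rate. This extra term is also the mean least variance of a common convex-order dominant of the measured velocity distributions. For two experiments, the dissipation unique to one or the other adds up to twice the mean Zolotarev distance between these distributions. For a scalar subsystem we obtain a closed form and a sharp logarithmic law. If every experiment resolves an interaction rate at most $s$ at each position, with normalized speeds at most $M\sqrt s$ and $M\ge1$, then any number of them certify an interaction rate at most $(1+\ln M)s$.

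---

Entropy production (EP) is usually inferred from a few of the degrees of freedom that generate it. For overdamped diffusions, the density and current of the observed coordinates give a lower bound, the apparent EP [1–3]. Other bounds minimize EP over hidden models that reproduce one observed record [4,5]. Bounds for overlapping subsystems can be combined when those subsystems evolve autonomously [6]. For discrete systems, Lynn *et al.* defined a hierarchy of bounds by minimizing irreversibility at fixed low-order marginal dynamics [7].

Cho and Jeong recently expressed Langevin EP through the mutual information (MI) between a displacement and its temporal midpoint [8]. Their chain rule assigns to each partner of a subsystem an *interaction channel*, the extra dissipation revealed by observing that partner. When two partners each reveal such a channel, do they reveal the same dissipation? The chain rule cannot tell. Reference [8] mentions partial information decomposition [9–11] as a possible further tool, but its known closed forms concern Gaussian or specially structured variables [12–15]. To our knowledge, the overlap of interaction channels has not been studied.

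Here we determine this overlap for nonlinear dynamics and any number of partners. Three different minimizations, over Langevin steady states, over couplings of midpoint data, and over velocity distributions, turn out to have the same value. We use this identity to split the interaction channel into parts with a thermodynamic meaning and to bound what many experiments can add to one.

***Main identity.***—Consider

$$\dot x=b(x)+\sqrt{2\mathsf D}\,\xi,\qquad x=(a,x_1,\dots,x_n),\quad n\ge2, \tag{1}$$

where $\xi$ is standard white noise. Subsystem $A$ has coordinate $a$ in $\mathbb R^d$ or on a flat $d$-torus, and its partners have Euclidean coordinates $x_i$. The matrix $\mathsf D$ is constant, positive definite and block diagonal. A linear change within each block sets $\mathsf D=\mathsf I$, as we assume from now on.

We consider *regular* steady states. This means that $b$ and the stationary density $p>0$ are smooth, that $b,\nabla\ln p\in L^2(p)$, and that the marginal densities $p_i(a,x_i)$ are continuous. The current velocity is $v=b-\nabla\ln p$, the current is $j=pv$, and the local EP rate of $A$ is $\sigma_A=\langle|v_A|^2\rangle$. Put

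$$\tilde v=\mathbb E[v_A|a],\qquad w=v_A-\tilde v,\qquad w_i=\mathbb E[w|a,x_i].$$

The channels of Ref. [8] are $\sigma_A^{\rm self}=\langle|\tilde v|^2\rangle$ and $\sigma^{\rm int}=\langle|w|^2\rangle=\sigma_A-\sigma_A^{\rm self}$. Partner $i$ alone reveals

$$\sigma_i^{\rm int}=\langle|w_i|^2\rangle=4\lim_{\mathrm dt\to0}\frac{I(\mathrm da;x_{i,m}\,|\,a_m)}{\mathrm dt}.$$

Here $\mathrm da$ is the unwrapped displacement over a window of length $\mathrm dt$, and $m$ labels the midpoint of the window.

Experiment $i$ measures the marginal density and marginal current of $(a,x_i)$. We call another regular steady state with the same $\mathsf D$ *compatible* if it reproduces these data for every $i$. The first minimization is that of $\sigma_A$ over compatible steady states.

The second is the union information of Refs. [10,11], applied to midpoint data:

$$\mathcal I_\cup=\lim_{\mathrm dt\to0}\frac1{\mathrm dt}\,\inf_Q I_Q(\mathrm da;x_{1,m},\dots,x_{n,m}\,|\,a_m). \tag{2}$$

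The infimum runs over all joint laws $Q$ that give each triple $(\mathrm da,a_m,x_{i,m})$ its true law. Such a $Q$ need not come from any dynamics.

For the third, let $\nu_i^a$ be the law of $w_i$ given $a$. It is centered and is determined by experiment $i$. Write $\rho\succeq\nu$ if $\int\varphi\,d\rho\ge\int\varphi\,d\nu$ for all convex $\varphi$, and define

$$\mathcal V(\nu_1,\dots,\nu_n)=\inf\Big\{\int|z|^2\,d\rho:\ \rho\succeq\nu_i\text{ for all }i\Big\}.$$

**Theorem 1.** *For every regular steady state, the limit in Eq. (2) exists and*

$$\boxed{\ \inf_{\rm compatible}\sigma_A-\sigma_A^{\rm self}\;=\;4\,\mathcal I_\cup\;=\;\big\langle\mathcal V(\nu_1^a,\dots,\nu_n^a)\big\rangle\ } \tag{3}$$

*The infimum is approached by changing the true drift only in bounded regions.*

We denote the common value by $\sigma^\cup$. Convex order appears because each experiment sees a conditional average of the same velocity $w$. The law of $w$ must therefore dominate every measured law. The work lies in the converse directions. An abstract dominant must be turned into a smooth stationary flow with exactly the measured currents, and into a coupling with exactly the finite-lag marginals. End Matter A–C gives the proof.

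***Redundant, unique, and synergistic EP channels.***—For two partners, the conventions of Ref. [10] lead to

$$\begin{aligned}
\sigma_1^{\rm unq}&=\sigma^\cup-\sigma_2^{\rm int},&\qquad \sigma^{\rm red}&=\sigma_1^{\rm int}+\sigma_2^{\rm int}-\sigma^\cup,\\
\sigma_2^{\rm unq}&=\sigma^\cup-\sigma_1^{\rm int},&\sigma^{\rm syn}&=\sigma^{\rm int}-\sigma^\cup .
\end{aligned}$$

These four channels sum to $\sigma^{\rm int}$ and are nonnegative by Eq. (A1). Theorem 1 makes them operational. A unique channel is what one experiment adds to the dissipation certified by the other. The synergistic channel is the most by which $\sigma_A$ can be lowered without changing either experiment's density or current.

The unique channels define a distance. Zolotarev's second-order metric [16] is

$$\zeta_2(\mu,\nu)=\sup\Big\{\int u\,d(\mu-\nu):\ \mathrm{Lip}(\nabla u)\le1\Big\}.$$

Bołbotowski and Bouchitté proved that $\mathcal V(\mu,\nu)=\frac12\int|z|^2d(\mu+\nu)+\zeta_2(\mu,\nu)$ for centered laws on $\mathbb R^d$ with finite second moments [17, Theorem 1.3]. Together with Eq. (3), this gives

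$$\sigma_1^{\rm unq}+\sigma_2^{\rm unq}=2\,\big\langle\zeta_2(\nu_1^a,\nu_2^a)\big\rangle. \tag{4}$$

Two partners thus reveal the same dissipation, in the sense that both unique channels vanish, exactly when $\nu_1^a=\nu_2^a$ for almost every $a$. If they reveal equal amounts with different velocity distributions, combining the experiments raises the bound by exactly $\langle\zeta_2\rangle$.

The total EP inherits a bound. The apparent EP of experiment $i$ is $\sigma^{\rm app}_{Ai}=\sigma_A^{\rm self}+\sigma_i^{\rm int}+\langle|\mathbb E[v_i|a,x_i]|^2\rangle$, where $v_i$ is the current velocity of partner $i$. Jensen's inequality in the partner sectors yields

$$\sigma_{\rm tot}\ge\sigma^{\rm app}_{A1}+\sigma^{\rm app}_{A2}-\sigma_A^{\rm self}-\sigma^{\rm red}. \tag{5}$$

Every term on the right is measurable without recording the two partners simultaneously.

***Closed forms and a two-drive example.***—For $d=1$, let $C_\nu(k)=\int(z-k)_+\,d\nu$. Centered laws satisfy $\rho\succeq\nu$ if and only if $C_\rho\ge C_\nu$, and a finite maximum of such functions is again of this form [18]. Since $\int z^2d\rho=2\int[C_\rho(k)-(-k)_+]\,dk$, we obtain

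$$\sigma^\cup=2\Big\langle\int_{\mathbb R}\big[\max_iC_{\nu_i^a}(k)-(-k)_+\big]\,dk\Big\rangle. \tag{6}$$

This solves the diffusion counterpart of the pairwise minimization of Ref. [7] for each scalar coordinate.

For Gaussian steady states of linear dynamics, $\nu_i^a=\mathcal N(0,\mathsf\Gamma_i)$ with $\mathsf\Gamma_i=\langle w_iw_i^\intercal\rangle$. Every common dominant has covariance $\mathsf\Gamma\ge\mathsf\Gamma_i$, and $\mathcal N(0,\mathsf\Gamma)$ is then also a common dominant. Hence

$$\sigma^\cup=\min\{\mathrm{Tr}\,\mathsf\Gamma:\mathsf\Gamma\ge\mathsf\Gamma_i\text{ for all }i\}\le d\,\max_i\sigma_i^{\rm int}. \tag{7}$$

This special case is the short-time counterpart of the Gaussian results of Refs. [12–14]. For a scalar linear subsystem, it says that separate experiments certify no more than the best one.

Nonlinear systems behave differently. Let $a$ be periodic and take

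$$\dot a=\sum_if_i(x_i)+\sqrt2\,\xi_A,\qquad\dot x_i=-x_i+\sqrt2\,\xi_i, \tag{8}$$

with scalar $x_i$ and bounded smooth $f_i$ of zero Gaussian mean. The steady density is uniform in $a$ and standard Gaussian in the $x_i$. Thus $w_i=f_i$ and $\sigma_{\rm tot}=\sum_i\langle|f_i|^2\rangle$.

For $d=1$, let one drive approach a step function with values $\pm1$. Let the other approach an intermittent drive, equal to $\pm M$ with probability $1/(2M^2)$ each and zero otherwise, where $M>1$. Each experiment reveals one unit of EP out of two. For $k\ge0$ the functions in Eq. (6) are $(1-k)_+/2$ and $(M-k)_+/(2M^2)$. They cross at $k=M/(M+1)$, which gives

$$\sigma_1^{\rm unq}=\sigma_2^{\rm unq}=\frac{M-1}{M+1},\qquad\sigma^{\rm red}=\sigma^{\rm syn}=\frac2{M+1}.$$

At $M=10$ the two experiments certify $10/11$ of the total EP. Either experiment alone, or the Gaussian formula applied to both, certifies one half.

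***A logarithmic law for many experiments.***—Adding partners cannot raise the certified rate indefinitely if their resolved velocities stay in a fixed range.

**Theorem 2.** *Fix $s>0$ and $M\ge1$. Let $S_d$ be the supremum of $\sigma^\cup$ over all $n$ and all regular steady states with $\dim A=d$ that satisfy*

$$\mathbb E[|w_i|^2\,|\,a]\le s,\qquad|w_i|\le M\sqrt s$$

*almost surely for every $i$. Then*

$$S_1=(1+\ln M)\,s,\qquad d\,S_1\le S_d\le2\pi d\,S_1. \tag{9}$$

The proof is in End Matter D. The factor $d$ is already present in Eq. (7), because different experiments can resolve different directions. The logarithm is a nonlinear effect, arising because they can also resolve different speeds.

***Discussion.***—The size of an interaction channel is the second moment of a velocity distribution. Its overlap with other channels depends on the whole distribution, and Eq. (3) gives that dependence exactly. The identity also selects one partial information decomposition on physical grounds. The union rate of Refs. [10,11] is the interaction EP that no compatible steady state can avoid.

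The optimality statement has two limits. It concerns marginal densities and currents, so longer trajectory statistics may certify more. It also concerns the local EP of $A$. Our comparison systems may dissipate more in the partner sectors, and we do not claim that Eq. (5) is optimal among steady states. That problem and the exact constant in Eq. (9) for $d\ge2$ are left open.

# End Matter

## A. Reduction to velocity plans

A *plan* is a law $\pi$ of $(x,W)$, with $W\in\mathbb R^d$ square integrable, such that for every $i$

$$(a,x_i)\sim p_i,\qquad\mathbb E[W|a,x_i]=w_i.$$

Let $V$ be the infimum of $\mathbb E|W|^2$ over plans. We prove Theorem 1 by showing that each expression in Eq. (3) equals $V$.

The true system with $W=w$ is a plan. So is $W=\sum_iw_i$ under $\pi_0=p(a)\prod_ip_i(x_i|a)$. These two plans and Jensen's inequality give

$$\max_i\sigma_i^{\rm int}\le V\le\min\Big\{\sigma^{\rm int},\sum_i\sigma_i^{\rm int}\Big\}. \tag{A1}$$

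In any plan, Jensen's inequality shows that the law of $W$ given $a$ dominates each $\nu_i^a$. Hence $V\ge\langle\mathcal V\rangle$.

Conversely, fix $a$ and a common dominant $\rho$. Strassen's theorem [19] states that $\rho\succeq\nu$ if and only if some mean-preserving kernel carries $\nu$ to $\rho$. Applying such a kernel to $w_i(a,x_i)$ gives a law of $(x_i,W)$ with $W\sim\rho$ and $\mathbb E[W|x_i]=w_i$. Now draw $W\sim\rho$, and draw the $x_i$ independently from these laws conditioned on $W$. This produces a plan at fixed $a$ with cost $\int|z|^2d\rho$. The same gluing is used in Refs. [17,20].

The pairs consisting of $a$ and a plan at $a$ form a Borel set, since countably many test functions express the constraints. The cost is Borel as well. The infimum over plans at $a$ is therefore universally measurable, and it admits universally measurable $\varepsilon$-optimal selections [21]. Integrating such a selection over $a$ gives $V\le\langle\mathcal V\rangle+\varepsilon$. Thus $V=\langle\mathcal V\rangle$.

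## B. Construction of compatible steady states

A compatible steady state has the same $\tilde v$ and $w_i$ as the true one, so it defines a plan. Its local EP is therefore at least $\sigma_A^{\rm self}+V$.

For the converse, fix a plan $\pi$ and $0<\delta<1$. Put $U=\tilde v+W$, so that $\mathbb E|U|^2=\sigma_A^{\rm self}+\mathbb E|W|^2$. Let $[\,\cdot\,]_i$ denote integration over all partners except $i$, and $[\,\cdot\,]_0$ integration over all partners. We use the subadditive functional $\mathcal E(q,J)=\int|J|^2/q$, with $0/0=0$.

**Step 1. Smoothing the plan.** For a compact set $K$ of configurations and a compactly supported product mollifier $\phi$, define

$$q'=(1-\delta)\,\phi*(1_K\pi),\qquad J'=\phi*(1_KU\pi),$$

where the measures are first projected onto $x$. Both functions are smooth and compactly supported. The Cauchy–Schwarz inequality gives $\mathcal E(q',J')\le\mathbb E|U|^2/(1-\delta)$.

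As $K$ grows, $\mathbb E[1_KU|a,x_i]\to[j_A]_i/p_i$ in $L^2(p_i)$. On compact sets, $p_i$ is uniformly continuous and bounded away from zero. Taking $K$ large and then $\phi$ narrow therefore ensures, for all $i\ge1$,

$$[q']_i\le(1-\delta/2)\,p_i,\qquad\mathcal E\big(p_i,[j_A-J']_i\big)<\delta^2.$$

**Step 2. Restoring the marginals.** Take cutoffs $\chi=c\,\chi_0(a)\prod_i\chi_i(x_i)$ increasing to $1$. Here $0<c<1$, and the other factors are smooth, compactly supported and $[0,1]$-valued. For $0\le i\le n$ put

$$r_i=[\chi p-q']_i,\qquad g_i=[\chi j_A-J']_i.$$

Far enough along this sequence, $\chi>0$ on the support of $q'$, and for all $i\ge1$,

$$r_i\ge\tfrac\delta4[\chi p]_i,\qquad\mathcal E([\chi p]_i,g_i)<\delta^2,\qquad\langle(1-\chi)|v_A|^2\rangle<\delta.$$

The first inequality follows from Dini's theorem on the support of $[q']_i$. The other two follow by dominated convergence, using $|[\chi j_A]_i|^2/[\chi p]_i\le[p|v_A|^2]_i$. In particular, $\mathcal E(r_i,g_i)\le4\delta$.

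The conditional densities $\varrho_i=r_i/r_0$ are smooth where $\chi_0>0$. They extend smoothly to all $a$, because $\chi_0$ cancels outside the projection of the support of $q'$. Set

$$q''=r_0\prod_{k=1}^n\varrho_k,\qquad J''=\sum_{i=1}^ng_i\prod_{k\ne i}\varrho_k-(n-1)\,g_0\prod_{k=1}^n\varrho_k.$$

Then $[q'']_i=r_i$ and $[J'']_i=g_i$. The terms of $J''/q''=g_0/r_0+\sum_i(g_i/r_i-g_0/r_0)$ are orthogonal in $L^2(q'')$, so

$$\mathcal E(q'',J'')=\sum_{i=1}^n\mathcal E(r_i,g_i)-(n-1)\,\mathcal E(r_0,g_0)\le4n\delta.$$

Define $q=(1-\chi)p+q'+q''>0$ and $J_A=(1-\chi)j_A+J'+J''$. They are smooth, equal $p$ and $j_A$ outside a compact set, and have exactly the measured marginals. By subadditivity,

$$\mathcal E(q,J_A)\le\frac{\mathbb E|U|^2}{1-\delta}+(4n+1)\delta. \tag{B1}$$

**Step 3. Restoring stationarity.** The function $f=\nabla_a\cdot(J_A-j_A)$ is smooth and compactly supported, and $[f]_i=0$ for all $i$. List the scalar coordinates of all partners as $u_1,\dots,u_N$. Fix a smooth compactly supported probability density $\psi$ on $\mathbb R$, and let $\Pi_kh=\psi(u_k)\int h\,du_k$. Define the remaining components of the current by

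$$J_{u_k}=j_{u_k}-\int_{-\infty}^{u_k}(1-\Pi_k)\Pi_{k-1}\cdots\Pi_1f\;du_k.$$

Each correction is compactly supported, since its integrand has zero integral in $u_k$. The divergence telescopes to $\nabla\cdot J=\Pi_N\cdots\Pi_1f$, which vanishes because $[f]_0=0$.

Suppose that $u_k$ belongs to partner $i$. The map $[\,\cdot\,]_i$ commutes with all operations on that partner's coordinates and absorbs the other $\Pi_l$. Since $[f]_i=0$, it follows that $[J_{u_k}]_i=[j_{u_k}]_i$. Every measured current is thus preserved.

**Step 4. The dynamics.** The drift $b'=(J+\nabla q)/q$ is smooth and equals $b$ outside a compact set. Hence $b',\nabla\ln q\in L^2(q)$, and $q$ solves the stationary Fokker–Planck equation for $b'$. By the superposition principle [22], a probability solution with integrable coefficients is the family of marginals of a solution of the stochastic equation. That solution is unique because $b'$ is locally Lipschitz.

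We have obtained a compatible regular steady state whose local EP obeys Eq. (B1). Letting $\delta\to0$ and optimizing the plan gives $\inf\sigma_A=\sigma_A^{\rm self}+V$.

## C. Short-time limit of the union information

In this section $x$ denotes the midpoint, $\gamma=\mathcal N(0,\mathsf I)$, and

$$\theta=\sqrt{\mathrm dt/2},\qquad Y=\frac{\mathrm da}{\sqrt{2\,\mathrm dt}}-\theta\,\tilde v(a).$$

Given $a$, the map $\mathrm da\mapsto Y$ is invertible. We must therefore show that $\inf_QI_Q=\theta^2V/2+o(\theta^2)$, where $I_Q=I_Q(Y;x_1,\dots,x_n|a)$.

**Step 1. The Gaussian channel.** We need the midpoint channel of Ref. [8] with an error bound in relative entropy. Given $x$, the forward and backward half-paths are independent diffusions with drifts $b_\pm=\pm v+\nabla\ln p$. The time-reversal formula used here holds for square-integrable drift [23].

Compare these paths with Brownian motions whose drifts are frozen at $b_\pm(x)$. By Girsanov's theorem, the mean relative entropy is at most

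$$\frac14\sum_\pm\int_0^{\mathrm dt/2}\mathbb E\big|b_\pm(x_{m\pm t})-b_\pm(x_m)\big|^2\,dt.$$

The integrand tends to zero as $t\to0$, by path continuity and the uniform integrability supplied by stationarity. With frozen drifts, $\mathrm da\sim\mathcal N(v_A\,\mathrm dt,2\,\mathrm dt\,\mathsf I)$. Data processing thus gives

$$\mathbb E\,D_{\rm KL}\big(P_{Y|x}\,\|\,\mathcal N(\theta w,\mathsf I)\big)=o(\theta^2). \tag{C1}$$

For any law $\mu$ with mean $\bar\mu$,

$$D_{\rm KL}(\mu\|\mathcal N(c,\mathsf I))=D_{\rm KL}(\mu\|\mathcal N(\bar\mu,\mathsf I))+\tfrac12|\bar\mu-c|^2. \tag{C2}$$

Consequently $e:=w-\mathbb E[Y|x]/\theta$ tends to zero in $L^2(p)$, and

$$\mathbb E\,D_{\rm KL}(P_{Y|x}\|\gamma)=\tfrac12\theta^2\langle|w|^2\rangle+o(\theta^2). \tag{C3}$$

**Step 2. Expansions that survive marginalization.** We use an entropy version of the fact that quadratic-mean differentiability is preserved under information loss [24]. Let $\eta(t)=(1+t)\ln(1+t)-t$ and $\Psi(t)=\eta(|t|)$. The function $\Psi$ is convex, and

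$$\Psi(t)\le t^2/2,\qquad\Psi(2t)\le4\Psi(t),\qquad\Psi\le\eta\le3\Psi\ \text{ on }[-1,\infty).$$

For families of random variables indexed by $\theta$, write $L\simeq L'$ if $\mathbb E\Psi(L-L')=o(\theta^2)$. This relation is preserved by linear combinations and, by Jensen's inequality, by conditional expectations. It holds whenever $\|L-L'\|_2=o(\theta)$.

For $L\ge0$ and a fixed $Z\in L^2$, we claim that

$$L\simeq1+\theta Z\iff\frac{L-1}\theta\to Z\text{ in probability and }\frac{\mathbb E\eta(L-1)}{\theta^2}\to\frac{\mathbb EZ^2}2. \tag{C4}$$

The left side implies the convergence in probability by Markov's inequality. Given that convergence, $\theta^{-2}\Psi(L-1-\theta Z)\to0$ and $\theta^{-2}\eta(L-1)\to Z^2/2$ in probability. Along any sequence $\theta\to0$, convergence of the corresponding means is equivalent to uniform integrability. Each of the two variables is bounded by a constant times the sum of the other and $Z^2$. This proves Eq. (C4).

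Let $\ell(y,x)$ be the density of $P_{Y|x}$ relative to $\gamma$. Squared Hellinger distance is at most relative entropy, so Eq. (C1) gives

$$\big\|\sqrt\ell-e^{\theta y\cdot w/2-\theta^2|w|^2/4}\big\|_{L^2(\gamma\otimes p)}=o(\theta).$$

Hence $(\ell-1)/\theta\to y\cdot w$ in probability. Equations (C3) and (C4) now give $\ell\simeq1+\theta\,y\cdot w$. Conditioning yields

$$\ell_i:=\mathbb E[\ell|y,a,x_i]\simeq1+\theta\,y\cdot w_i,\qquad\ell_0:=\mathbb E[\ell|y,a]\simeq1. \tag{C5}$$

A law $Q$ is admissible in Eq. (2) exactly when its $(y,a,x_i)$ marginals are $\ell_i\,(\gamma\otimes p_i)$.

**Step 3. Lower bound.** Take an admissible $Q$ with $I_Q<\infty$, and put $W'=\mathbb E_Q[Y|x]/\theta$. By Eqs. (C2), (C4) and (C5),

$$\tfrac12\theta^2\,\mathbb E_Q|W'|^2\le\mathbb E_QD_{\rm KL}(Q_{Y|x}\|\gamma)=I_Q+\mathbb E\eta(\ell_0-1)=I_Q+o(\theta^2).$$

The error does not depend on $Q$. Admissibility also gives $\mathbb E_Q[W'|a,x_i]=w_i-\mathbb E_p[e|a,x_i]$.

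With probability $1-\delta$, draw $x$ from $Q$ and set $W=W'/(1-\delta)$. Otherwise draw $x$ from $p$ and set $W=e/\delta$. This is a plan, so

$$V\le\frac{\mathbb E_Q|W'|^2}{1-\delta}+\frac{\langle|e|^2\rangle}\delta.$$

Letting $\theta\to0$ and then $\delta\to0$ proves $\liminf2\theta^{-2}\inf_QI_Q\ge V$.

**Step 4. Upper bound.** Fix a plan $\pi$ and $\beta=1-\delta\in(0,1)$. Under $\gamma\otimes\pi$, put

$$Z=y\cdot W,\qquad F=(\beta+\theta Z)_+,\qquad F_i=\mathbb E[F|y,a,x_i].$$

Since $|F-\beta-\theta Z|\le\theta|Z|\,1_{\{\theta|Z|>\beta\}}$, we have $F\simeq\beta+\theta Z$. Equation (C5) then gives $\ell_i-F_i\simeq\delta$.

By Markov's inequality, the event $\Omega=\bigcap_i\{F_i\le\ell_i\}$ has probability $1-o(\theta^2)$. Hence $\|F1_{\Omega^c}\|_2\le\|(1+\theta|Z|)1_{\Omega^c}\|_2=o(\theta)$, and $G:=F1_\Omega\simeq\beta+\theta Z$. Moreover, $\mathbb E[G|y,a,x_i]\le F_i1_{\{F_i\le\ell_i\}}\le\ell_i$. The remainders

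$$R_i=\ell_i-\mathbb E[G|y,a,x_i],\qquad R_0=\ell_0-\mathbb E[G|y,a]=\mathbb E[R_i|y,a]$$

are therefore nonnegative, and each is $\simeq\delta$.

Let $H=R_0^{1-n}\prod_{i=1}^nR_i$, with $H=0$ where $R_0=0$. Under $\gamma\otimes\pi_0$ we have $\mathbb E[H|y,a,x_i]=R_i$. After discarding $W$, the law

$$Q=G\,(\gamma\otimes\pi)+H\,(\gamma\otimes\pi_0)$$

is thus exactly admissible. Its information $I_Q$ is at most its relative entropy with respect to $\gamma\otimes(\beta\pi+\delta\pi_0)$. By convexity,

$$I_Q\le\beta\,\mathbb E\eta(G/\beta-1)+\delta\,\mathbb E\eta(H/\delta-1).$$

By Eq. (C4), the first term is $\theta^2\mathbb E|W|^2/(2\beta)+o(\theta^2)$. Expanding the logarithm of the product $H$ and using Eq. (C4) again gives

$$\mathbb E\eta(H/\delta-1)=\sum_{i=1}^n\mathbb E\eta(R_i/\delta-1)-(n-1)\,\mathbb E\eta(R_0/\delta-1)=o(\theta^2).$$

Let $\theta\to0$, then $\delta\to0$, and optimize the plan. This gives $\limsup2\theta^{-2}\inf_QI_Q\le V$. Since $2\theta^{-2}=4/\mathrm dt$, we conclude that $4\mathcal I_\cup=V$, which completes the proof of Theorem 1. ∎

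## D. Proof of the logarithmic law

By homogeneity of $\mathcal V$, take $s=1$. For the upper bounds it suffices to work at fixed $a$.

**Scalar upper bound.** Consider all centered variables $X$ with $\mathbb EX^2\le1$ and $|X|\le M$. Let $\bar C(k)$ be the supremum of $\mathbb E(X-k)_+$ over this class. This envelope is classical [25], and we recall its computation. For $k=\sinh t$,

$$\mathbb E(X-k)_+=\tfrac12\big(\mathbb E|X-k|-k\big)\le\tfrac12\big(\sqrt{1+k^2}-k\big)=\tfrac12e^{-t}.$$

Equality holds for the centered law $\mu_t$ on $\{e^t,-e^{-t}\}$, which belongs to the class when $|t|\le\ln M$. On $[\sinh\ln M,\,M]$, convexity bounds $\bar C$ by the chord from $1/(2M)$ to $0$, and $\mu_{\ln M}$ attains this chord.

The function $\bar C$ is convex and equals $(-k)_+$ for $|k|\ge M$. Thus $\bar C(k)=\mathbb E(T-k)_+$ for a centered variable $T$ that dominates the whole class. Because the class is symmetric, so is $T$, and

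$$\mathbb ET^2=4\int_0^M\bar C\,dk=2\int_0^{\ln M}e^{-t}\cosh t\,dt+\frac{1+M^{-2}}2=1+\ln M.$$

Theorem 1 gives $S_1\le1+\ln M$.

**Upper bound in any dimension.** Let $\varphi$ be convex. All laws involved are centered, so we may subtract an affine function and assume $\varphi\ge\varphi(0)=0$. Let $N\sim\gamma$ be independent of $T$, and define the even convex function $h(r)=\mathbb E\varphi(\sqrt{\pi/2}\,rN)$. Conditioning on the sign of $N\cdot z$ and applying Jensen's inequality gives

$$h(|z|)\ge\tfrac12[\varphi(z)+\varphi(-z)]\ge\tfrac12\varphi(z).$$

The variable $|w_i|$, multiplied by an independent fair sign, belongs to the scalar class above. Using also $2\varphi(z)\le\varphi(2z)$, we find

$$\mathbb E\varphi(w_i)\le2\,\mathbb Eh(|w_i|)\le2\,\mathbb Eh(T)\le\mathbb E\varphi(\sqrt{2\pi}\,TN).$$

Thus $\sqrt{2\pi}\,TN$ is a common dominant, and $S_d\le2\pi d(1+\ln M)$.

**Lower bound.** Choose a finite grid in $[-\ln M,\ln M]$ containing both endpoints. In Eq. (8), use one partner for each grid point $t$ and each coordinate axis. Let its drive point along that axis and be a step function of $x_i$ with law $\mu_t$.

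Smooth these functions with the Ornstein–Uhlenbeck semigroup for a short time. This preserves their zero means and both constraints of Theorem 2, and the steady state is regular. Every coordinate of a common dominant dominates all the smoothed scalar laws. Hence $\sigma^\cup$ is at least $d$ times the value of Eq. (6) for those laws.

As the smoothing time and then the grid spacing tend to zero, the maximum in Eq. (6) converges uniformly to $\bar C$ on $[-M,M]$. The integrand vanishes outside this interval. Therefore $S_d\ge d(1+\ln M)$, which completes the proof of Theorem 2. ∎
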